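# COMPUTING THE NEAREST POINT OF A CONVEX SET TO HIGH ACCURACY IN NEARLY LINEAR STORAGE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $K$ be a compact convex subset of the unit ball of $E^n$, accessible only by solving linear programs on it. This paper gives a randomized procedure which finds the point of least norm in $K$ to within $\epsilon$. With $b=\log_2(n/\epsilon)$, the procedure

$$\text{stores } O(nb\log^2 n)\text{ bits and solves } (nb)^{O(\log^2 n\,\log b)}\text{ linear programs.}\tag{1.1}$$

The storage is that of $O(\log^2n)$ vectors, and the number of linear programs is quasi-polynomial in $n$ and $\log(1/\epsilon)$. Nothing is assumed about the shape of $K$. The same bounds hold for minimizing an arbitrary 1-Lipschitz convex function on the unit ball from its values. Only storage and evaluations are counted. Computation between evaluations is free, and the procedure is not proposed for practical use.

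Gilbert's procedure [8], a relative of the method of Frank and Wolfe [7], keeps a single point of $K$. Its squared error is $O(1/k)$ after $k$ steps. Gilbert showed that flat faces make this sharp, and that convergence on a curved boundary, although geometric, is slow when the radii of curvature are large. Barr [1] and Wolfe [16] obtained faster procedures by keeping about $n$ points. Better rates are also known under curvature assumptions [15]. For arbitrary sets, cutting-plane methods need only $n^{O(1)}\log(1/\epsilon)$ linear programs [9], [13], but they store at least on the order of $n^2$ numbers.

Woodworth and Srebro [17] asked how the number of evaluations in convex minimization depends on the storage allowed. As far as I know, the best earlier high-accuracy bound for subquadratic storage is that of Blanchard, Zhang and Jaillet [3]: $O(n^2b/p)$ bits and $(Cnb/p)^p$ evaluations, for $1\le p\le n$. With nearly linear storage the exponent $p$ is nearly $n$. The lower bounds of [4], [12] are superlinear, but polynomial, in $n$.

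For the related problem of finding a point in a set from separating hyperplanes, Blanchard [2] proved that a power of $1/\epsilon$ is unavoidable with nearly linear storage, when $\epsilon\ge\exp(-n^{o(1)})$. By (1.1), that conclusion fails for convex minimization and for the nearest point problem.

The procedure uses a change of coordinates which is never stored, but is recomputed from gradients whenever needed. The difficulty is to remember where the informative gradients are, since they may occur only on very small sets. It will be shown that one stored vector can serve as the address of many such places. This vector is found by solving a convex problem which requires only a fixed fraction of the original number of digits, and this permits a shallow recursion.

The construction was suggested by the mixed cells of Huber and Sturmfels [10], and its analysis uses volume sampling [6]. The repeated contraction of the logarithm of a condition number has a precedent in the Lewis weight iteration [5].

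The plan is as follows. The results are stated in §2. In §3 minimization is reduced to rounding a norm, and §4 treats moderately conditioned norms. The main step is described in §5 and justified in §6. The recursion is completed in §7, and §8 returns to the nearest point problem and optimal control.

**2. Preliminaries, the basic problem.** Write $B$ for the closed Euclidean unit ball and $|d|_M=(d^\top Md)^{1/2}$. As in [8], $\eta(y)=\max_{z\in K}z\cdot y$ is the support function of $K$. A *contact function* is any function $s$ with $s(y)\in K$ and $s(y)\cdot y=\eta(y)$. The point of least norm in $K$ is $z^*$. Two problems are considered.

BP. *Given a contact function of a compact convex set $K\subset B$, find directions $y_l$ and convex weights $\alpha_l$ such that $|\sum_l\alpha_ls(-y_l)-z^*|\le\epsilon$.*

CP. *Given the values of a convex 1-Lipschitz function $f$ on $E^n$ with $|f(0)|\le1$, find $x\in B$ such that $f(x)\le\min_Bf+\epsilon$.*

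Storage is measured as in [17]. Between evaluations a procedure has a state consisting of finitely many bits. The next query is a function of this state, and the next state is a function of the state and the answer. The initial state may be random. For BP the directions and unnormalized weights are emitted successively and cannot be read back.

THEOREM 1. *Let $n\ge2$, $0<\epsilon\le\frac12$, $b=\log_2(n/\epsilon)$, and $1/\log_2n\le\delta\le1$. There is a randomized procedure which solves every instance of CP with probability at least $0.9$, using*

$$O(\delta^{-2}n^{1+\delta}b)\ \text{bits}\qquad\text{and}\qquad (nb)^{O(\delta^{-2}\log(2b/\log_2n))}\ \text{evaluations}.\tag{2.1}$$

*The implied constants are absolute.*

THEOREM 2. *The same statement holds for BP. The convex combination has $n^{O(1)}b$ terms.*

The choice $\delta=1/\log_2n$ gives (1.1).

The proofs use two subroutines with a parameter $\kappa$, where $n\le\kappa\le(n/\epsilon)^{O(1)}$. Call a norm $h$ a *$\kappa$-norm* if $|y|/\kappa\le h(y)\le|y|$, and put $\Lambda=12^4n^6$.

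MIN($\kappa$). *Solve CP with error $1/\kappa$.*

ROUND($\kappa$). *Given the values of a $\kappa$-norm $h$, find a matrix $T$ such that $h\circ T$ is a $\Lambda$-norm.*

The output of ROUND is a body of stored data. From it, products with $T$, $T^\top$ and $T^{-\top}$ can be computed by further evaluations of $h$.

The following conventions are used.

(a) $C$ denotes an absolute constant and $P$ a quantity $(nb)^C$; both may change from line to line. Subroutines are also applied in dimensions below $n$, where all estimates hold with $n$ unchanged.

(b) A subroutine with parameter $\kappa$ stores numbers of $O(\log\kappa)$ bits. It receives values with error $\kappa^{-C}$, additive for MIN and relative for ROUND. A repeated query receives the same answer. The compatibility of these precisions is checked in §7, where loop counters are also counted.

(c) Until §7, a procedure may read and reread a table of independent random variables at no cost. Each call has its own part of the table, addressed by the loop counters of the calls containing it.

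(d) Random trials are repeated up to $P$ times. Failure of all repetitions is an *exceptional event*. Statements below are understood to hold unless an exceptional event occurs. The total probability of these events is bounded in §7.

Two routine facts are needed.

LEMMA 1. *MIN($\kappa$) can be solved with $P\kappa^C$ evaluations and $O(n\log\kappa)$ bits.*

*Proof.* Average $f$ over a cube of half-side $\kappa^{-4}$. Each partial derivative of the average is the expected difference quotient between random opposite points on two facets of the cube. This gives a gradient estimate of norm $O(\sqrt n)$, whose bias comes only from evaluation and rounding errors.

The projected stochastic gradient method with averaging [13] therefore has expected error at most $1/(4\kappa)$ after $\kappa^C$ steps. It stores a bounded number of vectors. Repeat it $P$ times and keep the point with the least computed value. ∎

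LEMMA 2. *Let*

$$M=I+\sum_{l=1}^Na_la_l^\top,\qquad N\le\kappa^C,\tag{2.2}$$

*where the $a_l$ have dyadic coordinates of $O(\log\kappa)$ bits and can be recomputed on demand. There is a matrix $T$ with $T^\top MT=I$ such that any entry of $T$ or $T^{-1}$ can be found to $b_1$ bits with $PN$ recomputations and $O(n\log\kappa+b_1)$ bits of storage.*

*Proof.* Let $T$ result from Gram–Schmidt orthonormalization of the coordinate vectors in the norm $|\cdot|_M$. By Cramer's rule, each entry of $T$ is an explicit function of three minors of $M$. Also $T^{-1}=T^\top M$.

After scaling, a minor is the determinant of an integer matrix $A$ and has $O(n\log\kappa)$ bits. Modulo a prime greater than $n$, Newton's identities determine it from $\operatorname{tr}A^j$, $j\le n$. These traces are found by repeated matrix-vector products, storing $O(n)$ residues. Use $O(n\log\kappa)$ primes of $O(\log\kappa)$ bits, and accumulate the answer by the Chinese remainder theorem. ∎

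If $h$ is a $\kappa$-norm and

$$|d|_M\le2\kappa\,h(d)\quad\text{for all }d,\tag{2.3}$$

then $h\circ T$ is a $2\kappa$-norm.

An improvement in a $\kappa_1$-norm $h_1$ can be recognized by the *$\theta$-test*, which checks that the computed values of $h_1$ at the coordinate vectors are at most $2\theta$. The test is passed if $h_1\le\theta|\cdot|$. Whenever it is passed,

$$h_1/(3\theta\sqrt n)\ \text{ is a }\ (3\theta\sqrt n\,\kappa_1)\text{-norm}.\tag{2.4}$$

Such scalar factors will be absorbed into $T$.

**3. The procedure for minimization.** The procedure alternates between finding a central point of a level set and lowering the level.

LEMMA 3. *For an absolute constant $C_1\ge1$, MIN($\kappa$) reduces to at most $P$ successive calls of ROUND($\kappa^{C_1}$), each followed by at most $P$ products and evaluations. Each norm evaluation costs at most $P$ evaluations of $f$. The additional storage is $O(n\log\kappa)$ bits.*

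*Proof.* Put $F(x)=f(x)+2\max(|x|-1,0)$. This function is 3-Lipschitz, and its minimum $F^*$ equals $\min_Bf$. Radial projection onto $B$ does not increase it. Set

$$\beta=\frac1{100n^2\Lambda},\qquad\Theta=\frac{2\sqrt n}{\beta},\qquad r_0=\frac1{5\kappa(1+\Theta)}.$$

The procedure keeps a point $x$ and a level $t$. Initially $x=0$ and $t$ is the computed value of $F(0)+1$, so the set $K_t=\{F\le t\}$ lies in $4B$. Every phase begins with $r=t-F(x)\ge r_0$.

Let $\gamma$ be the gauge of $K_t-x$, and let $h(u)=\max(\gamma(u),\gamma(-u))$. The unit ball of $h$ is the Macbeath region

$$D=(K_t-x)\cap(x-K_t),\qquad (r/3)B\subset D\subset4B.$$

Both $\gamma$ and $h$ are evaluated by bisection. By convexity, an additive error $e$ in $F$ causes a relative error $O(e/r)$.

Round a multiple of $h$, so that $|u|/\Lambda\le h(Tu)\le|u|$. Use Lemma 1 to minimize each function $\gamma(Tu)\pm\beta u^j$ on $B$ to within $\beta/(4\sqrt n)$. There are two cases.

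*Case 1: some computed value is below $-\beta/(8\sqrt n)$.* The corresponding $u$ satisfies $\gamma(Tu)<\beta|u|\le\beta\Lambda h(Tu)$. Scaling and rounding $Tu$ gives a vector $w$ with $\gamma(w)\le1$ and $h(w)\ge16n^2$. Replace $x$ by $x+w/n$ and repeat.

This move multiplies $r$ by at least $1-1/n$. The new region $D$ contains $(1-1/n)$ times the old one, together with $\pm w/n$. Adjoining two opposite points of gauge $a$ to a symmetric convex body multiplies its volume by at least $a/n$. Indeed, the volume of a convex body lies between $1/n$ times and one times the product of its longest chord in a direction and the volume of its projection along that direction.

Hence each move multiplies the volume of $D$ by at least $16(1-1/n)^n\ge4$. A phase therefore has at most $n\log_4(12/r_0)$ moves, and $r\ge r_0^2/12$ throughout. Every norm encountered is a known multiple of a $\kappa^{C_1}$-norm.

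*Case 2: no such value occurs.* All the true minima are then at least $-\beta/(2\sqrt n)$. A unit vector has a coordinate of modulus at least $1/\sqrt n$, so

$$\gamma(Tu)\ge|u|/\Theta\ge h(Tu)/\Theta\quad\text{for all }u.\tag{3.1}$$

If $x^*$ minimizes $F$, then (3.1) gives $x-(x^*-x)/\Theta\in K_t$. Convexity yields

$$r\ge(t-F^*)/(1+\Theta).\tag{3.2}$$

Stop if the computed value of $r$ is at most $1/(2\kappa(1+\Theta))$. In that event $F(x)-F^*\le t-F^*\le1/\kappa$.

Otherwise lower $t$ by half the computed value of $r$ and begin a new phase. The condition $r\ge r_0$ is restored. By (3.2), $t-F^*$ has been multiplied by at most $1-1/(3+3\Theta)$. There are thus $O(\Theta\log\kappa)$ phases. ∎

**4. Moderately conditioned norms.** The following step is affordable when $\kappa$ is small. It will end the recursion.

LEMMA 4. *Let $h$ be a $\kappa$-norm with $\kappa>\Lambda$. One can find $T$ such that $h\circ T$ is a $\kappa^{3/4}$-norm. The construction, and each subsequent product, use $P\kappa^C$ evaluations and $O(n\log\kappa)$ bits.*

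*Proof.* For a standard Gaussian vector $g$, let $y(g)$ minimize $\sqrt\kappa\,h(y)+\frac12|y-g|^2$, and put $p=g-y$. Optimality gives

$$|p\cdot d|\le\sqrt\kappa\,h(d),\qquad |p|,|y|\le|g|,\qquad h(y)\le\frac{|g|^2}{2\sqrt\kappa}.\tag{4.1}$$

The proximal map $y(g)$ is a Lipschitz gradient. Gaussian integration by parts therefore shows that $\mathbb E[yg^\top]$ is symmetric. Consequently

$$d=\mathbb E[g(g\cdot d)]=\mathbb E[g(p\cdot d)]+\mathbb E[y(g\cdot d)].$$

Apply Bessel's inequality to the first term and (4.1) to the second:

$$h(d)\le\big(\mathbb E(p\cdot d)^2\big)^{1/2}+n\kappa^{-1/2}|d|.\tag{4.2}$$

Take $N=\lceil\kappa^5\rceil$ Gaussian vectors from the table, and abandon the trial if one has length greater than $\kappa^7$. Let $a_l$ approximate $(\kappa/N)^{1/2}p(g_l)$ to within $\kappa^{-C}$, using Lemma 1. Rereading the table reproduces $a_l$ exactly.

The matrix (2.2) satisfies (2.3), by (4.1). By Chebyshev's inequality, with probability at least $\frac12$ it is within $\frac12$ in operator norm of $I+\kappa\mathbb E[pp^\top]$. Then (4.2) gives $h(d)\le\theta|d|_M$ with $\theta=2n\kappa^{-1/2}$.

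Take $T$ from Lemma 2, and repeat until $h\circ T$ passes the $\theta$-test. By (2.4), the new parameter is $12n^{3/2}\sqrt\kappa\le\kappa^{3/4}$. ∎

**5. The main step.** For large $\kappa$ the vectors $a_l$ must be much cheaper to recompute. They will be difference quotients at points obtained by adding random offsets to a few stored vectors, called *anchors*.

DEFINITION. A norm $h$ is *$(k,\lambda)$-thin* if $h(d)\le\lambda|d|$ on some subspace of codimension at most $k$.

Let $h$ be a $\kappa$-norm, and let $k\ge1$ be at most the dimension of the space. Suppose

$$\kappa^{-1/10}\le\lambda\le n^{-C_2},\tag{5.1}$$

where $C_2$ is a sufficiently large absolute constant. With $C_3$ the constant of Lemma 5 below, put

$$J=\lceil8n^{1+\delta}/k\rceil,\qquad m=10^6n^2\Lambda^2,\qquad q=\lceil1600C_3n^4\rceil,\qquad N=Jmq\le n^C.$$

A *block* is a tuple $\omega=(\xi,g_0,\dots,g_q)$ of independent vectors in the full space. The $g_j$ are standard Gaussian, and $\xi$ has density proportional to $e^{-|\xi|}$. The construction has four steps.

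*Step 1.* Take from the table a uniformly random subspace $R$ of dimension $k$, with an orthonormal basis. On $R$ define

$$h_\lambda(y)=\tfrac12\big(h(y)+\sqrt\lambda\,|y|\big).$$

Apply ROUND($\lambda^{-1}$) to this norm, and let $W$ be the inverse of the resulting matrix. Thus $h_\lambda(y)\le|Wy|\le\Lambda h_\lambda(y)$.

*Step 2.* Draw $J$ independent uniform points $z$ from

$$Z=\{W^\top\zeta:\ |\zeta|\le1/\Lambda\}\subset R.$$

Store their rounded coordinates, and erase the data describing $W$.

*Step 3.* For each $z$ take $m$ fresh blocks $\omega_i=(\xi_i,g_{i0},\dots,g_{iq})$ from the table. Minimize

$$\frac1m\sum_{i=1}^mh(y+\xi_i+\lambda g_{i0})+\frac\lambda2|y|^2-z\cdot y,\qquad y\in R.\tag{5.2}$$

Store the $k$ coordinates of a point within $\lambda^2/2$ of the minimizer. This point is the anchor belonging to $z$.

*Step 4.* For each anchor $y$ consider the points

$$x_{ij}=y+\xi_i+\lambda g_{ij},\qquad1\le i\le m,\quad1\le j\le q.$$

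At each of these $N$ points compute the forward and backward difference quotients of $h$ in all coordinate directions of the full space, with step $\kappa^{-3}$. The vectors $a_l$ in (2.2) are the vectors of forward quotients, divided by $\lambda$ and rounded.

The construction is abandoned, and $M=I$ is used, if a vector in a block is longer than $1/\lambda$, or if corresponding forward and backward quotients differ by more than $1/\kappa$.

Step 3 needs only limited accuracy. Since $|z|\le1$, the minimizer has length at most $2/\lambda$. Continue the quadratic term linearly beyond that radius. The resulting function is 4-Lipschitz, and it is $\lambda$-strongly convex inside the radius. After rescaling, MIN($\lambda^{-7}$) gives error $8\lambda^6$ in (5.2), which suffices.

THEOREM 3. *Under (5.1), the construction calls ROUND($\lambda^{-1}$) once and MIN($\lambda^{-7}$) at most $J$ times. Each evaluation requested by these calls costs at most $m$ evaluations of $h$. Moreover:*

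(i) *the anchors occupy $O(n^{1+\delta}\log\kappa)$ bits, and each $a_l$ can be recomputed with $O(n)$ evaluations of $h$;*

(ii) *$M$ satisfies (2.3);*

(iii) *if $h$ is $(k,\lambda)$-thin and $T^\top MT=I$, then with probability at least $\frac13$ the norm $h\circ T$ is $(k_1,\lambda^{1/3})$-thin, where $k_1=\lfloor k^2/n^{1+\delta}\rfloor$.*

**6. Proof of Theorem 3.** Part (i) follows from $Jk\le9n^{1+\delta}$.

For the analysis, let $\phi$ be the convolution of $h$ with a Gaussian so narrow that $h\le\phi\le h+\kappa^{-10}$. It is smooth and convex, has bounded second derivatives, and satisfies

$$|\nabla\phi(x)\cdot d|\le h(d)\le|d|.\tag{6.1}$$

Consider first an *ideal construction*. In it nothing is rounded or abandoned, $\phi$ replaces $h$ in (5.2), the anchors are exact minimizers, and $a_l=\lambda^{-1}\nabla\phi(x_{ij})$.

For a point $y$ and a block $\omega$, put $x_j=y+\xi+\lambda g_j$ and

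$$H(\omega)=\nabla^2\phi(x_0)+\lambda I,\qquad S(\omega)=\sum_{j=1}^q\nabla\phi(x_j)\nabla\phi(x_j)^\top,\qquad\bar H=\mathbb EH(\omega).$$

The dependence on $y$ is suppressed. The next lemma says that little of the curvature in a given direction lies at places where the neighboring gradients fail to detect that direction.

LEMMA 5. *For fixed $y$ and $|d|\le1$,*

$$\mathbb E\big[d^\top Hd\cdot\mathbf 1\{d^\top Sd\le\lambda^2\}\big]\le C_3\big(q^{-1}d^\top\bar Hd+\sqrt n\,\lambda\big).\tag{6.2}$$

*Proof.* The functions $u_j(t)=d\cdot\nabla\phi(x_j+td)$ are nondecreasing. Translating $\xi$ by $td$ changes its density by a factor at most $e^{|t|}$. Thus the left side of (6.2) is at most

$$\lambda+e\,\mathbb E\int_0^1\mathbf 1\{|u_j(t)|\le\lambda\text{ for }1\le j\le q\}\,du_0(t).$$

The part of the integral where $|u_0|\le\lambda$ is at most $2\lambda$. On the remaining part, $u_0$ is strictly the largest or strictly the smallest of $u_0,\dots,u_q$.

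Let $X_j$ be the increase of $u_j$ over those $t\in[0,1]$ at which it is strictly largest or strictly smallest. Two different functions cannot take a common value while each is strictly largest. Indeed, if $u_j(t)=u_l(t_1)$, then $u_l(t)<u_j(t)$ forces $t<t_1$, while $u_j(t_1)<u_l(t_1)$ forces $t_1<t$. The same holds for strictly smallest values. Hence

$$\sum_{j=0}^qX_j\le2\big(\max_ju_j(1)-\min_ju_j(0)\big).$$

Convexity and (6.1) give

$$u_j(1)\le\phi(x_j+2d)-\phi(x_j+d)\le u_0(2)+2\lambda|g_j-g_0|.$$

Similarly $u_j(0)\ge u_0(-1)-2\lambda|g_j-g_0|$. Another translation of $\xi$ shows that $\mathbb E[u_0(2)-u_0(-1)]\le3e^2d^\top\bar Hd$. The $X_j$ have equal expectations, so

$$\mathbb EX_0\le\frac2{q+1}\big(3e^2d^\top\bar Hd+4q\lambda\sqrt{2n}\big).$$

This proves (6.2). ∎

In the ideal construction $M=I+\lambda^{-2}\sum S(\omega)$, where the sum extends over all $Jm$ blocks, each evaluated at its own anchor. Call a block *pivotal* if

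$$\lambda^{-2}d^\top S(\omega)d>\tfrac12|d|_M^2\quad\text{for some }d\in R.$$

LEMMA 6. *Fix $R$, $W$, and the data of all anchors except the first. With probability at least $\frac34$ there is a subspace $R_1\subset R$ on which*

$$h(d)^2\le n^C\lambda\,|d|_M^2,\tag{6.3}$$

*and whose codimension in $R$ is at most the number of pivotal blocks of the first anchor.*

*Proof.* In this proof gradients are projected onto $R$, and quadratic forms are restricted to $R$.

*(a) The distribution of the anchor.* The first anchor solves $G(y)=z$, where

$$G(y)=\lambda y+\frac1m\sum_i\nabla\phi(y+\xi_i+\lambda g_{i0}).$$

Both $G$ and $\bar G=\mathbb EG$ are diffeomorphisms of $R$. Their derivatives are $m^{-1}\sum_iH(\omega_i)$ and $\bar H$. Let $\mathcal A$ be the event asserted in the lemma. Changing variables from $z$ to $y$ gives

$$\Pr(\mathcal A)=\frac1{\operatorname{vol}Z}\int_R\mathbb E\Big[\mathbf 1\{G(y)\in Z,\ \mathcal A\}\det\Big(\frac1m\sum_iH(\omega_i)\Big)\Big]dy.\tag{6.4}$$

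In the integrand $y$ is fixed and the blocks are independent.

Attach to a block a label $a\in\{1,\dots,k\}$, and let $v$ be column $a$ of $H(\omega)^{1/2}$. Let $\mu$ be the law of a block multiplied by counting measure on the labels. Then

$$\int vv^\top d\mu=\bar H,\qquad\int\det(v_1,\dots,v_k)^2\,d\mu^k=k!\det\bar H.$$

The second identity follows by expanding the determinants. Define a probability $\Pr_y$ by giving the first $k$ labeled blocks the density $\det(v_1,\dots,v_k)^2/(k!\det\bar H)$. The remaining blocks stay independent, with their original law.

Expand the determinant in (6.4) by the Cauchy–Binet formula. All terms are nonnegative. Retain those whose columns come from $k$ different blocks. The indicator is symmetric in the blocks, and $\binom mkk!\,m^{-k}\ge0.99$. Therefore

$$\Pr(\mathcal A)\ge\frac{0.99}{\operatorname{vol}Z}\int_R\Pr\nolimits_y\{G(y)\in Z,\ \mathcal A\}\,\det\bar H\,dy.\tag{6.5}$$

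Here $\det\bar H\,dy$ is volume in the variable $\bar G(y)$.

*(b) Most positions have enough curvature.* Let $Z_1=(1-1/(20n))Z$. It has at least $0.95$ of the volume of $Z$. If $\bar G(y)=z\in Z_1$, then $y$ minimizes

$$\mathbb E\phi(y+\xi+\lambda g_0)+\tfrac\lambda2|y|^2-z\cdot y.$$

At the origin this function is at most $3n$. By Jensen's inequality and $z\cdot y\le h_\lambda(y)$, it is everywhere at least

$$\tfrac12h(y)+\tfrac\lambda2|y|^2-\tfrac12\sqrt\lambda|y|\ \ge\ h_\lambda(y)-\tfrac12.$$

Hence $|Wy|\le4n\Lambda$.

The vector field $\zeta\mapsto W\bar G^{-1}(W^\top\zeta)$ is thus bounded by $4n\Lambda$ on the ball corresponding to $Z_1$, whose radius exceeds $1/(2\Lambda)$. Its derivative is the positive definite matrix $W\bar H^{-1}W^\top$. By the divergence theorem, the mean trace of this matrix is at most $8n^2\Lambda^2$.

Markov's inequality now shows that, on at least $0.95$ of $Z_1$,

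$$h(d)^2\le4|Wd|^2\le640n^2\Lambda^2\,d^\top\bar Hd\quad\text{for all }d\in R.\tag{6.6}$$

Fix $y$ with $\bar G(y)\in Z_1$ for which (6.6) holds. Since $0.99\cdot0.95^2\cdot0.85>\frac34$, it suffices to prove that the probability inside (6.5) is at least $0.85$. Three events, each of probability at least $0.95$, will do this.

*(c) The first event.* By (6.1), $|W^{-\top}\nabla\phi|\le2$. Treating the first $k$ blocks separately gives

$$\mathbb E_y|W^{-\top}(G(y)-\bar G(y))|\le\frac{4n}m+\frac2{\sqrt m}\le\frac1{400n\Lambda}.$$

Thus $G(y)\in Z$ with probability at least $0.95$.

*(d) The second event.* For $i\le k$ put $w_i=\bar H^{-1/2}v_i$ and $\hat v_i=v_i/|w_i|$. Let $\nu_i$ be a unit normal to the other $w_j$. Given all the other labeled and unlabeled blocks, block $i$ has $\mu$-density

$$(\nu_i\cdot w_i)^2\le|w_i|^2.\tag{6.7}$$

The matrix with columns $w_i/|w_i|$ has an inverse whose squared Frobenius norm is $\sum_i|w_i|^2/(\nu_i\cdot w_i)^2$. Its expectation is at most $k\int|w|^2d\mu=k^2$. Therefore, with probability at least $0.95$,

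$$d^\top\bar Hd\le20n^2\sum_{i\le k}(\hat v_i\cdot d)^2\quad\text{for all }d\in R.\tag{6.8}$$

*(e) The third event.* Put

$$\vartheta=q\sqrt n\,\lambda,\qquad M_i=M-\lambda^{-2}S(\omega_i),\qquad Q_i=\bar H+\vartheta M_i.$$

The matrix $Q_i$ does not depend on block $i$. Condition on the other blocks, and let $d^\top Q_id=1$. Since $M_i\succeq I$, we have $|\sqrt\vartheta\,d|\le1$. If block $i$ is not pivotal, then

$$\vartheta\,d^\top S(\omega_i)d\le\lambda^2\vartheta\,d^\top M_id\le\lambda^2.$$

Lemma 5, applied to $\sqrt\vartheta\,d$, consequently gives

$$\int(v\cdot d)^2\,\mathbf 1\{\text{not pivotal}\}\,d\mu\le C_3\big(q^{-1}+\sqrt n\,\lambda/\vartheta\big)=2C_3/q.$$

Sum this over a $Q_i$-orthonormal basis, use (6.7), and sum over $i$. The result is

$$\mathbb E_y\sum_{i\le k\text{ not pivotal}}\hat v_i^\top Q_i^{-1}\hat v_i\le\frac{2C_3n^2}q\le\frac1{800n^2}.$$

With probability at least $0.95$ the sum is at most $1/(40n^2)$. Since $Q_i\preceq\bar H+\vartheta M$, it follows that

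$$\sum_{i\le k\text{ not pivotal}}(\hat v_i\cdot d)^2\le\frac{d^\top\bar Hd+\vartheta|d|_M^2}{40n^2}\quad\text{for all }d\in R.\tag{6.9}$$

Let $R_1$ be the orthogonal complement of the vectors $v_i$, $i\le k$, belonging to pivotal blocks. On $R_1$, (6.8) and (6.9) give $d^\top\bar Hd\le\vartheta|d|_M^2$. Together with (6.6), this is (6.3). ∎

The proof of Theorem 3 is completed in three steps.

*Counting pivotal blocks.* With all forms restricted to $R$, the numbers $\operatorname{tr}(M^{-1}\lambda^{-2}S(\omega))$ have sum at most $k$. Each pivotal block contributes more than $\frac12$. There are therefore at most $2k$ pivotal blocks in all.

Given $R$ and $W$, the anchors with their blocks are independent and identically distributed. So with probability at least $\frac34$, the first anchor has at most $8k/J\le k^2/n^{1+\delta}$ pivotal blocks. By Lemma 6, with probability at least $\frac12$ inequality (6.3) holds on a subspace $R_1$ of codimension at most $k_1$ in $R$.

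*Passing from $R$ to the full space.* Let $U$ be a subspace of codimension exactly $k$ on which $h\le\lambda|\cdot|$. Let $\Pi$ be the projection onto $R$ along $U$. Then $\|\Pi\|\le n^C$ with probability at least $0.9$.

To see this, represent $R$ as the range of a Gaussian matrix $A$, and let the columns of $V$ be an orthonormal basis of $U^\perp$. Then $\Pi=A(V^\top A)^{-1}V^\top$. The length of each row of $(V^\top A)^{-1}$ is distributed as the reciprocal modulus of a standard normal variable, which gives the bound.

For every $d$ we now have $h(d-\Pi d)\le n^C\lambda|d|$. By (6.1),

$$|\Pi d|_M^2\le|\Pi d|^2+2|d|_M^2+2N\lambda^{-2}h(d-\Pi d)^2\le n^C|d|_M^2.$$

Hence, with probability at least $0.45$,

$$h(d)\le h(\Pi d)+h(d-\Pi d)\le n^C\sqrt\lambda\,|d|_M\tag{6.10}$$

on the subspace $\Pi^{-1}R_1$, which has codimension at most $k_1$.

*The actual construction.* The probability that some vector in a block is too long is at most $n^C\lambda$. Otherwise the computed anchors lie within $\lambda^2$ of the ideal ones. Neither kind of anchor depends on the $g_{ij}$ with $j\ge1$. Thus the joint laws of the actual and ideal points $x_{ij}$ differ in total variation by at most $n^C\lambda$.

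The difference quotients are controlled as in [11]. At a point with covariance $\lambda^2I$, the expected increase of a partial derivative of $\phi$ across a step $2\kappa^{-3}$ is at most $2\kappa^{-3}/\lambda$. This follows by comparing the two translated Gaussian densities. The checks in Step 4 therefore fail with probability at most $n^C\kappa^{-2}/\lambda$.

When the checks pass, convexity places each partial derivative of $\phi$ between the two quotients, up to the evaluation error. Consequently

$$|a_l-\lambda^{-1}\nabla\phi(x_{ij})|\le\frac{2\sqrt n}{\kappa\lambda}.$$

By (5.1), replacing exact gradients by the $a_l$ changes $|d|_M$ by at most $|d|/10$. With exact gradients, (6.1) gives

$$|d|_M^2\le(\kappa^2+N\lambda^{-2})h(d)^2\le2\kappa^2h(d)^2.$$

This proves (ii).

For $C_2$ large, the probability losses total less than $0.1$. Also, (6.10) then implies $h(d)\le\lambda^{1/3}|d|_M$ for the computed matrix. Since $|Tu|_M=|u|$, this is (iii). ∎

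**7. Proof of Theorem 1, nature of convergence.** Put

$$L=\lceil\log_2(1/\delta)\rceil+2,\qquad c_0=\frac1{14C_1},\qquad c=\tfrac12c_03^{-L},\qquad\kappa_0=n^{C_4/c},$$

where $C_4$ is a sufficiently large absolute constant. Since $\log_23<2$, we have $L/c=O(\delta^{-2})$.

*The recursion.* For $\kappa\le\kappa_0$, perform ROUND($\kappa$) by applying Lemma 4 until the parameter is at most $\Lambda$. This takes $O(\log(1/c))$ steps, and the logarithms of the parameters decrease geometrically. The cost is $P^{O(1/c)}$ evaluations and $O(n\log\kappa)$ bits.

For $\kappa>\kappa_0$, a *trial* starts with $k$ equal to the dimension and $\lambda=\kappa^{-c_0}$. Every norm is $(k,\lambda)$-thin for this $k$. Apply Theorem 3 repeatedly. After each application replace $h$ by $h\circ T$, using Lemma 2, and replace $(k,\lambda)$ by $(k_1,\lambda^{1/3})$.

The ratio $k/n^{1+\delta}$ starts at no more than $n^{-\delta}$, and each new ratio is at most the square of the old one. Thus $k=0$ after at most $L$ applications. Condition (5.1) holds throughout.

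The final norm is a $2^L\kappa$-norm. With probability at least $3^{-L}$ it is bounded by $\kappa^{-2c}|\cdot|$. Repeat the trial until the $\kappa^{-2c}$-test is passed. By (2.4), the resulting parameter is

$$3\sqrt n\,2^L\kappa^{1-2c}\le\kappa^{1-c}.$$

Now apply ROUND($\kappa^{1-c}$) to the new norm. Products with the final matrix are computed one factor at a time.

*Evaluations and storage.* By Lemma 3, every subsidiary call of ROUND made by a trial has parameter at most $\lambda^{-7C_1}\le\sqrt\kappa$. Only one of these calls is retained at a time. An evaluation of the norm obtained after at most $L$ coordinate changes costs at most $P^L$ evaluations of $h$.

Let $\mathcal Q(\kappa)$ be a nondecreasing bound for the evaluations used by ROUND($\kappa$) and by one subsequent product. Let $\mathcal S(\kappa)$ be the corresponding storage bound. For $\kappa>\kappa_0$,

$$\mathcal Q(\kappa)\le P^{L}\mathcal Q(\kappa^{1-c}),\qquad\mathcal S(\kappa)\le\mathcal S(\kappa^{1-c})+CLn^{1+\delta}\log\kappa.$$

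For $\log\kappa=O(b)$ the recursion has depth $O(c^{-1}\log(2b/\log_2n))$. The storage terms form a geometric series. These facts and Lemma 3 give (2.1). The loop counters add $O(\delta^{-2}\log b\,\log(nb))$ bits, which is within the bound.

*Precision.* Supply ROUND($\kappa$) with relative error $\kappa^{-a}$. The constructions themselves require only error $\kappa^{-C}$, with $C$ independent of $a$.

Carrying $O(a\log\kappa)$ bits through the coordinate changes leaves an error at most $2\kappa^{-a}$. This suffices for the next norm, whose parameter is at most $\kappa/2$. Subsidiary calls receive error at most $\kappa^{C-a}$ and need error $\kappa^{-a/2}$. Thus one absolute constant $a\ge2C$ serves at every level. Each simulated evaluation is deterministic once the table and stored data are fixed, as convention (b) requires.

*Exceptional events.* Every repeated trial succeeds with conditional probability at least $3^{-L}\ge1/(C\log^2n)$. The logarithm of the total number of calls is $O(\log^2n\,\log b\,\log(nb))$. With $(nb)^C$ repetitions and $C$ large, the probability of any exceptional event is below $0.01$. All loops are cut off at their stated lengths, so the resource bounds hold on every run.

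*Removal of the random table.* The argument is Newman's [14]. Run the procedure with target $\epsilon/2$. It evaluates $f$ only on a fine grid of $2^{O(nb)}$ points in $20B$, and it uses $O(b)$ bits of each answer. There are only $2^{2^{O(nb)}}$ possible arrays of answers. Choose a representative function for each array that occurs. Success for the representative implies error at most $\epsilon$ for every function with the same array.

By Hoeffding's inequality and a union bound, there is a fixed list of $2^{O(nb)}$ tables such that at least nine tenths of them succeed for each representative. Make this list part of the procedure, and store a random index into it. The index takes $O(nb)$ bits. This proves Theorem 1. ∎

Two special cases describe the convergence. For fixed $n$, a budget of $N$ evaluations gives error at most

$$\exp\big(-\exp(c_n\sqrt{\log N})\big)$$

for some $c_n>0$ and all large $N$. This is smaller than every negative power of $N$, uniformly over all instances.

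For fixed $\delta$ and $\epsilon=n^{-A}$, $A\ge2$, the number of evaluations is $(An)^{O(\log A)}$. The subgradient method has the bound $O(n^{2A})$. Given only separating hyperplanes, and with small fixed $\delta$, the exponent of $n$ must grow linearly in $A$ by [2].

The proof does not give a bound polynomial in $n$ and $b$, a deterministic procedure, or an explicit list of tables. These questions are left open.

**8. The basic problem, application to optimal control.** It remains to express the approximation to $z^*$ as a convex combination of contact points.

*Proof of Theorem 2.* Halve $K$ and $\epsilon$, so that $K\subset\frac12B$. Let $\chi(y)=\frac12|y|^2$ on $B$ and $\chi(y)=|y|-\frac12$ outside. Define

$$f(y)=\tfrac12\big(\chi(y)+\eta(-y)\big).$$

This function is convex and 1-Lipschitz, and one contact evaluation gives its value. Since $z^*\in\partial\eta(-z^*)$, its minimizer is $z^*$. On $B$,

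$$f(y)-f(z^*)\ge\tfrac14|y-z^*|^2.$$

Run the procedure of §3, with ROUND as in §7 and $\kappa=(n/\epsilon)^C$. Retain the final $x$, $t$ and $T$. The set $K_t$ lies within $2\kappa^{-1/2}$ of $z^*$ and contains $x+TB$. Thus $\|T\|\le2\kappa^{-1/2}$. Also $\|T^{-1}\|\le\kappa^C$ and $t-F(x)\ge\kappa^{-C}$.

Put $\rho=2\Theta$. For a unit vector $u$ define

$$y=x+\rho Tu,\qquad v=y-s(-y).$$

By the choice of $\kappa$, $|y-z^*|\le\epsilon/2$. In particular $y$ is interior to $B$, so $v/2$ is a subgradient of $F$ at $y$. By (3.1), $F(y)>t$. The subgradient inequality on $x+TB$, and then at $x$, gives

$$\rho\,u\cdot T^\top v\ge|T^\top v|,\qquad|T^\top v|\ge2(t-F(x))/\rho\ge\kappa^{-C}.\tag{8.1}$$

Start with any unit vector $u_0$, and put $w_0=1/|T^\top v_0|$ and $r_1=w_0T^\top v_0$. While $r_l$ is not yet small, continue with

$$u_l=-\frac{r_l}{|r_l|},\qquad w_l=\frac{|r_l|}{\rho|T^\top v_l|},\qquad r_{l+1}=r_l+w_lT^\top v_l.$$

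By (8.1), $|r_{l+1}|^2\le(1-\rho^{-2})|r_l|^2$. Emit each pair $(y_l,w_l)$ as it is found. Since $r_{l+1}=T^\top\sum_{j\le l}w_jv_j$ and $w_0\ge\frac12$, after $O(\rho^2b)$ steps

$$\Big|\sum_lw_lv_l\Big|\le\frac\epsilon4\sum_lw_l.$$

The weighted mean of the points $s(-y_l)=y_l-v_l$ is therefore within $3\epsilon/4$ of $z^*$.

The iteration is stopped when $|r_l|$ falls below a fixed negative power of $\kappa$, so all divisors are at least $\kappa^{-C}$. Rounding to $O(b)$ bits then preserves the contraction, with $\rho^{-2}$ replaced by $\rho^{-2}/2$, and adds less than $\epsilon/4$ to the error. This last stage uses $P$ products and $O(nb)$ further bits.

The random table is removed as in §7, using the array of rounded contact points. Sets with the same array are close in Hausdorff distance, so their nearest points are close as well. ∎

Finally, consider a system $\dot x=A(t)x+D(t)u$ on a fixed time interval, with continuous coefficients and a compact convex control set. Gilbert [8, §§7–8] reduces the minimization of a convex quadratic function of the terminal state, bounded below on the state space, to BP. Each contact evaluation requires one integration of the adjoint equation and one of the state equation.

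Each direction emitted in Theorem 2 specifies an extremal control. The convex combination of these controls with the emitted weights is admissible, and it produces the corresponding combination of terminal states. After scaling by a known bound on the set $K$ of this reduction, (1.1) therefore bounds the number of pairs of integrations and the storage retained between them. No normality, controllability, or curvature assumption is needed.
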